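\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A One-Trade Proof of the Threshold Identity\\
and Support Decoupling for Independent Bets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bettor with a strictly concave utility divides a bankroll between cash and wagers on several independent events. Long proved a threshold identity for optimal portfolios with positive cash, and deduced that the outcomes backed in one event depend neither on the utility nor on the other events. We obtain both results from one two-sided inequality, proved by buying a little of every outcome in an arbitrary set $B$. Its equality case is the identity. The inequality itself shows that the active set is the smallest minimizer of $(1-P_B)/(1-Q_B)$, where $P_B$ is the probability of $B$ and $Q_B<1$ is its price. The argument needs no Kuhn--Tucker conditions, no sorting, and no prior solution of the single-event problem.
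\end{abstract}

\section{Introduction}
Kelly \cite{Kelly} solved the betting problem for one event and logarithmic utility. His rule sorts the outcomes by expected return and takes the least positive value of $(1-P)/(1-Q)$ over initial segments of the list, where $P$ and $Q$ are the probability and price of the segment. Long \cite{LongSingle} rederived this solution by viewing cash as a claim on every outcome. In \cite{Long} he treated general utilities and simultaneous independent events, proving that the same quotient is a ratio of two expected marginal utilities and that supports decouple across events. He credits the single-event utility invariance to Smoczynski and Miles \cite{SM}.

The proof in \cite{Long} sets up a Kuhn--Tucker system, sums the equations of the active outcomes, and substitutes the sum into a conditioned form of the cash equation. Reduced costs and sorting then give a stopping rule for the support. To conclude that two problems have the same support, one must also know that this rule admits only one solution. That step is left to the single-event theory, where \cite{LongSingle} analyzes a greedy algorithm. The later paper \cite[Proposition~3.1]{LongRisk} follows the same route and takes uniqueness as a hypothesis.

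This note replaces those steps with one derivative in one variable and the monotonicity of $U'$. We test the portfolio against \emph{every} set of outcomes, which exhibits the active set as the smallest solution of a minimization problem involving neither the utility nor the other events. A family of sets has at most one smallest member, so no uniqueness argument remains to be made.

The model, the continuation factor $K$, and the identity and decoupling statements are Long's. Minimizing the quotient is Kelly's idea in the logarithmic case. Differentiating along a costless trade is the usual derivation of the basic pricing equation in finance \cite[Chapter~1]{Cochrane}, and on the active set our trade corresponds to the combination of equations formed in \cite{Long}. What we add is inequality \eqref{eq:key} for arbitrary sets, and its use to identify the support. No result from these sources is used in the proofs.

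\section{Model and notation}
Let $X_1,\dots,X_m$ be independent, with $X_\ell$ taking each value $i\in\Omega_\ell=\{1,\dots,n_\ell\}$ with probability $p_{\ell i}>0$. A claim paying one unit when $X_\ell=i$ costs $\pi_{\ell i}>0$. A \emph{portfolio} $(c,g)$ holds cash $c\ge0$ and $g_{\ell i}\ge0$ of each claim, where
\[
  c+\sum_{\ell,i}\pi_{\ell i}g_{\ell i}=1
  \qquad\text{and}\qquad
  W:=c+\sum_{\ell}g_{\ell,X_\ell}>0\ \text{ in every state}.
\]
Its \emph{active sets} are $A_\ell=\{i:g_{\ell i}>0\}$.

As in \cite{Long}, the utility $U\in C^1((0,\infty))$ is \emph{admissible}: it is strictly concave and $U'>0$. An \emph{optimum} maximizes $\E[U(W)]$ over all portfolios. A \emph{fixed-support optimum} maximizes it over the portfolios with the same active sets as its own. Every optimum is a fixed-support optimum.

From now on we fix one event $\ell$, put $Y=X_\ell$, and drop the index $\ell$ from $\Omega,n,A,p_i,\pi_i,g_i$. For $B\subseteq\Omega$ write
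\[
  P_B=\sum_{i\in B}p_i,\qquad Q_B=\sum_{i\in B}\pi_i,
  \qquad\text{and, if }Q_B<1,\quad
  \theta(B)=\frac{1-P_B}{1-Q_B}.
\]
Wealth splits as $W=R+g_Y$, where $R=c+\sum_{s\ne\ell}g_{s,X_s}$ is independent of $Y$. When $c>0$, define the positive numbers
\[
  \lambda=\E[U'(W)],\qquad K=\E[U'(R)].
\]
These are the quantities $\lambda$ and $K_\ell^{(U)}$ of \cite[(6) and (8)]{Long}. There $\lambda$ arises as the budget multiplier, which equals the marginal value $\E[U'(W)]$ of cash because cash is held and has price one.

\section{A two-sided inequality}

\begin{proposition}\label{prop:key}
At an optimum with $c>0$, every $B\subseteq\Omega$ satisfies
\begin{equation}\label{eq:key}
  \lambda(1-Q_B)\;\le\;\E\bigl[U'(W)\one_{Y\notin B}\bigr]\;\le\;K(1-P_B),
\end{equation}
and the right inequality is strict unless $B\supseteq A$. For $B=A$ both are equalities, and this case needs only a fixed-support optimum with $c>0$.
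\end{proposition}

\begin{proof}
\emph{Left.} Add $\varepsilon$ to $g_i$ for each $i\in B$, paying $\varepsilon Q_B$ out of cash. Wealth becomes $W+\varepsilon(1-Q_B-\one_{Y\notin B})$, so the derivative of expected utility at $\varepsilon=0$ is
\[
  \lambda(1-Q_B)-\E\bigl[U'(W)\one_{Y\notin B}\bigr].
\]
Since $c>0$, all small $\varepsilon>0$ are feasible, and the derivative is at most zero. If $B=A$, small $\varepsilon$ of either sign are feasible and preserve the active sets, so the derivative is zero.

\emph{Right.} Since $U'$ is strictly decreasing, $U'(W)\le U'(R)$, with equality exactly when $Y\notin A$. Multiply by $\one_{Y\notin B}$ and take expectations. By independence the right side becomes $K(1-P_B)$. Every outcome has positive probability, so equality holds exactly when $B\supseteq A$.
\end{proof}

\section{The identity and the support}
We now recover Theorem~3 and Corollaries~4 and~5 of \cite{Long}.

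\begin{theorem}[Threshold identity]\label{thm:main}
At a fixed-support optimum with $c>0$, every event satisfies $\lambda(1-Q_A)=K(1-P_A)$. If $A\ne\Omega$, then $Q_A<1$ and
\[
  \frac{\lambda}{K}=\frac{1-P_A}{1-Q_A}.
\]
\end{theorem}

\begin{proof}
Take $B=A$ in Proposition~\ref{prop:key}. If $A\ne\Omega$, then $P_A<1$, so both sides are positive and we may divide.
\end{proof}

The condition $A\ne\Omega$ is implicit in \cite{Long}: if $A=\Omega$, the theorem gives $P_A=Q_A=1$ and the quotient reads $0/0$. Remark~\ref{rem:full} describes the supports in that case.

\begin{corollary}[Utility invariance and decoupling]\label{cor:support}
At an optimum with $c>0$ and $A\ne\Omega$, the set $A$ minimizes $\theta$ over $\{B\subseteq\Omega:Q_B<1\}$ and is contained in every minimizer. Hence $A$ is determined by the probabilities and prices of its own event. In particular, for any admissible utility, it is the active set of every optimum for that event alone that leaves some outcome inactive.
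\end{corollary}

\begin{proof}
Dividing \eqref{eq:key} by $K(1-Q_B)$ gives $\theta(B)\ge\lambda/K=\theta(A)$, strictly unless $B\supseteq A$. The same conclusion applies, with $m=1$, to a single-event optimum with an inactive outcome, because on that outcome $c=W>0$.
\end{proof}

Decoupling is now proved. Sorting is needed only to express the answer in its familiar form. Let $r_i=p_i/\pi_i$, and write $[h]=\{1,\dots,h\}$, with $[0]=\emptyset$.

\begin{corollary}[Prefix form and greedy rule]\label{cor:prefix}
Under the hypotheses of Corollary~\ref{cor:support},
\[
  A=\{i:r_i>\theta(A)\}.
\]
If $r_1\ge\dots\ge r_n$, then $A=[k]$, where $k$ is the first $h\ge0$ with $r_{h+1}\le\theta([h])$.
\end{corollary}

\begin{proof}
Subtract the case $B=A$ from the outer inequality in \eqref{eq:key}. For $i\in A$, the choice $B=A\setminus\{i\}$ gives $\lambda\pi_i<Kp_i$. For $i\notin A$, the choice $B=A\cup\{i\}$ gives $\lambda\pi_i\ge Kp_i$. This is the first claim, so after sorting $A=[k]$ with $r_{k+1}\le\theta([k])$. For $h<k$ we have $Q_{[h]}<1$ and $\theta(A)<r_{h+1}$, whence
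\[
  1-P_{[h]}=\theta(A)(1-Q_A)+\sum_{h<i\le k}r_i\pi_i<r_{h+1}(1-Q_{[h]}).
\]
Thus the rule does not stop before $k$.
\end{proof}

\begin{remark}[Full support]\label{rem:full}
Suppose the simultaneous problem has an optimum with $c>0$. Taking $B=\Omega$ in \eqref{eq:key} gives $Q_\Omega\ge1$. Now consider any optimum with $A=\Omega$, for either the simultaneous or the single-event problem, and sell $\delta=\min_i g_i>0$ of every outcome of the event for cash. Wealth rises by $\delta(Q_\Omega-1)$ in every state. So if $Q_\Omega>1$, the condition $A\ne\Omega$ holds automatically in both problems.

If $Q_\Omega=1$, the sale gives an optimum with the same wealth, positive cash, and $A\ne\Omega$. Conversely, buying a little of every outcome turns any optimum with positive cash into one with $A=\Omega$. Each of the two problems, whenever it has an optimum, therefore has the same two optimal active sets for this event: the smallest minimizer of $\theta$, and $\Omega$. The latter is the prefix $k=n$, for which no stopping inequality is asserted in \cite{Long}.
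\end{remark}

\begin{remark}[Existence]
Like those of \cite{Long}, the statements above concern optima that exist. The constraint $W>0$ is open, so a general admissible utility need not attain its supremum. Logarithmic utility does, because the budget set is compact and $\E[\log W]\to-\infty$ as wealth in any state tends to zero. The set in Corollary~\ref{cor:support} is therefore always the active set of a single-event Kelly bettor.
\end{remark}

\begin{remark}[Hypotheses used]
The case $B=A$, and hence Theorem~\ref{thm:main}, uses no concavity. It needs a differentiable $U$ with $U'>0$, local optimality along one trade, and independence of $R$ from the indicator $\one_{Y\in A}$. Strict concavity enters only in the right half of \eqref{eq:key}, for sets $B$ that omit an active outcome.
\end{remark}

\begin{thebibliography}{9}
\bibitem{Cochrane}
J.~H. Cochrane, \emph{Asset Pricing}, revised edition, Princeton University Press, 2005.

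\bibitem{Kelly}
J.~L. Kelly, Jr., A new interpretation of information rate, \emph{Bell System Technical Journal} \textbf{35} (1956), 917--926.

\bibitem{LongSingle}
C.~D. Long, Single-event multinomial full Kelly via implicit state positions, arXiv:2603.13581, 2026.

\bibitem{Long}
C.~D. Long, Utility-invariant support selection and eventwise decoupling for simultaneous independent multi-outcome bets, arXiv:2603.24064, 2026.

\bibitem{LongRisk}
C.~D. Long, Risk-constrained Kelly for mutually exclusive outcomes: CRRA support invariance and logarithmic one-dimensional calibration, arXiv:2604.11577, 2026.

\bibitem{SM}
P.~Smoczynski and R.~E. Miles, Utility-optimal infra-marginal pari-mutuel bets: Monotone utilities, 2025. Cited as reported in \cite{Long}.
\end{thebibliography}

\end{document}
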